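\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\bbI}{\mathbb{I}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\trans}[1]{\xrightarrow{#1}}
\newcommand{\step}[1]{\overset{#1}{\Longrightarrow}}

\title{Timed Finite State Machines:\\ Equivalence Checking without Bisimulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Timed finite state machines (TFSMs) are input/output machines with one clock,
which is reset by every transition and compared with integer constants in guards
and timeouts. Bresolin, El-Fakih, Villa and Yevtushenko proved that two
deterministic TFSMs are equivalent exactly when their untimed abstractions are,
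where outputs are instantaneous and inputs may share a timestamp. Their proof
goes through bisimulations between timed and untimed machines. We give a shorter
proof, based on the fact that the abstraction represents a delay $d$ by
$\floor d+\ceil d$ ticks, a count that is additive when the delay is cut at its
timeouts. We cover all three of their models: timed guards, timeouts, and both.
The proof needs neither determinism nor completeness, and applies to inclusion
of behaviors as well as to equivalence.
\end{abstract}

\section{Introduction}

A finite state machine (FSM) describes a reactive system by the outputs that it
gives to sequences of inputs. For protocols and controllers the response may
also depend on when the inputs arrive. Timed automata~\cite{AD94} express this
dependence with real-valued clocks, and are analyzed by grouping clock values
into finitely many regions.

Timed FSMs (TFSMs) are a more restricted model, developed mainly for testing.
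They have one clock, which restarts at each transition. In the model
of~\cite{EGSY13}, a transition carries a \emph{timed guard}, the interval of
clock values at which it is available. In the model of~\cite{ZYMC11}, a state
carries a \emph{timeout}, after which a machine that has received no input
changes state silently.

Bresolin, El-Fakih, Villa and Yevtushenko~\cite{BEVY14} studied these two models
and their combination. For each they defined an untimed abstract FSM, and showed
that complete deterministic TFSMs are equivalent if and only if their
abstractions are. Their journal paper~\cite{BEVY22} treats the combined model in
detail and allows partial machines; it contains the simplest earlier proof that
we know. Both papers define bisimulations between timed and untimed machines,
and extend them from short delays to long delays and then to words. FSM
abstractions have also been used to derive tests for non-deterministic
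TFSMs~\cite{TY19}.

In this paper we prove the three theorems of~\cite{BEVY14}, for the same
abstractions, without bisimulation. As in~\cite{BEVY22}, constants are integers,
outputs are instantaneous and timestamps are non-decreasing. We cut a delay only
where a timeout expires. All the pieces but the last are then integers, so the
number of ticks that represents the delay is the sum of the numbers that
represent the pieces. Within one piece the abstract machine just counts. The
rest of the proof is concatenation of paths.

The models, the abstractions and the encodings of delays are those
of~\cite{BEVY14,BEVY22}, and the intervals are the one-clock regions
of~\cite{AD94}. Viewing a machine that always resets its clock as an automaton
over pairs of a delay and a letter is familiar from real-time
automata~\cite{Dima01}. A related tick encoding reduces language inclusion for
timed automata with integer resets to the untimed case~\cite{SPKM08}. Our
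contribution is the shorter argument. It applies to non-deterministic machines
too, but in view of~\cite{TY19} we claim no priority for that extension.

\section{Timed FSM Models}\label{sec:models}

Fix finite non-empty alphabets $I$ and $O$, and write $a=i/o$ for an element of
$I\times O$. A timed machine reads a word $(i_1,t_1)\dots(i_m,t_m)$ with real
timestamps $0=t_0\le t_1\le\dots\le t_m$, and answers with
$(o_1,t_1)\dots(o_m,t_m)$. We record the two words as one \emph{timed trace}
\[
  w=(d_1,a_1)\dots(d_m,a_m),\qquad d_j=t_j-t_{j-1}\ge0,\quad a_j=i_j/o_j .
\]
Zero delays are allowed.\footnote{This is explicit in~\cite{BEVY22}, and is how
``increasing'' must be read in~\cite{BEVY14}. Otherwise two machines without
timeouts that differ only on the guard $[0,0]$ of a reachable non-initial state
would be equivalent, while their abstractions would not.}
A \emph{guard} is an interval, open or closed at either end, whose finite
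endpoints are non-negative integers.

\begin{definition}[TFSM~\cite{BEVY14}]\label{def:tfsm}
A TFSM $M=(S,I,O,\lambda,s_0,\Delta)$ has a finite set $S$ of states, an initial
state $s_0$, and a finite set $\lambda$ of transitions $(s,i,g,o,s')$, where $g$
is a guard. The function $\Delta(s)=(s^+,T(s))$ gives each state a timeout
$T(s)\in\{1,2,\dots\}\cup\{\infty\}$ and a state $s^+$ to enter when it expires.
\end{definition}

A \emph{timed state} is a pair $(s,x)$ with $0\le x<T(s)$. The machine moves
between timed states as follows.
\begin{itemize}
\item Waiting: $(s,x)\trans{d}(s,x+d)$ if $x+d<T(s)$, and
  $(s,x)\trans{d}(s^+,0)$ if $x+d=T(s)$. Finitely many such moves may be
  composed, and their delays add up.
\item Input/output: $(s,x)\trans{i/o}(s',0)$ if $x\in g$ for some
  $(s,i,g,o,s')\in\lambda$.
\end{itemize}
There is a \emph{step} $s\step{d,a}s'$ if $(s,0)\trans{d}(q,x)\trans{a}(s',0)$
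for some timed state $(q,x)$.

\begin{definition}
The \emph{behavior} $L(M)$ of a TFSM is the set of timed traces that label
sequences of steps from $s_0$. The behavior $L(A)$ of an untimed FSM is the set
of words of input/output pairs that label paths from its initial state. Machines
with equal behaviors are \emph{equivalent}.
\end{definition}

These sets list the input/output pairs of words given by the behavior maps
of~\cite{BEVY14}, so the notion of equivalence is the same. Throughout, machines
may be partial and non-deterministic, and all TFSMs have the alphabets $I$
and~$O$.

\subsection{TFSM with timed guards}

A \emph{TFSM with timed guards} is a TFSM in which every timeout is $\infty$.

\paragraph{Equivalence checking of TFSM with timed guards.}
For an integer $N\ge0$, let $\bbI_N$ be the partition
\[
  [0,0],\ (0,1),\ [1,1],\ \dots,\ [N,N],\ (N,\infty)
\]
of the non-negative reals, and let $[x]$ be the interval that contains $x$. A
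guard $g$ whose finite endpoints are at most $N$ is a union of these intervals,
so
\begin{equation}\label{eq:guard}
  x\in g\iff[x]\subseteq g .
\end{equation}

\begin{definition}[\cite{BEVY14}]
Let $N$ bound the finite guard endpoints of $M$. The abstract FSM $A^N_M$ has
states $S$, initial state $s_0$, inputs $I\times\bbI_N$ and outputs $O$. It has
a transition $s\trans{(i,J)/o}s'$ exactly when $J\subseteq g$ for some
$(s,i,g,o,s')\in\lambda$.
\end{definition}

\begin{theorem}[cf.\ {\cite[Theorem~1]{BEVY14}}]\label{th:guards}
Let $M$ and $M'$ be TFSMs with timed guards whose finite guard endpoints are at
most $N$. Then $L(M)\subseteq L(M')$ if and only if
$L(A^N_M)\subseteq L(A^N_{M'})$. In particular, the TFSMs are equivalent exactly
when their abstractions are.
\end{theorem}

\begin{proof}
Let $c$ replace each letter $(d,i/o)$ of a timed trace by $(i,[d])/o$.
By~\eqref{eq:guard}, $s\step{d,a}s'$ if and only if $s\trans{c(d,a)}s'$. Hence
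$L(M)=c^{-1}(L(A^N_M))$, and likewise for $M'$. Since $c$ is onto, taking
inverse images preserves and reflects inclusion.
\end{proof}

\subsection{TFSM with timeouts and timed guards}

We now turn to the main case, an arbitrary TFSM. Suppose that it waits for a
time $d$ from $(s,0)$. It passes through the states $q_0=s$, $q_1=q_0^+$,
$q_2=q_1^+$, and so on. Each timeout is at least $1$, so finitely many of them
expire. The wait therefore ends in exactly one timed state $(q_r,x)$, determined
by
\begin{equation}\label{eq:cut}
  d=T(q_0)+\dots+T(q_{r-1})+x,\qquad 0\le x<T(q_r).
\end{equation}

\paragraph{Equivalence checking of TFSM with timeouts and timed guards.}
The abstraction has one new input symbol, which it echoes as output. We call
this input/output pair a \emph{tick} and write it $\tau$.

\begin{definition}[\cite{BEVY14,BEVY22}]\label{def:abs}
Let $N$ be the largest finite timeout or guard endpoint of $M$, or $0$ if there
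is none. The abstract FSM $A_M$ has states $S\times\bbI_N$. We write
$\widehat s$ for $(s,[0,0])$ and call it an \emph{entry state}. The initial
state is $\widehat{s_0}$. The transitions are the following, where $0\le n<N$:
\begin{itemize}
\item $(s,[n,n])\trans{\tau}(s,(n,n+1))$ if $n+1\le T(s)$;
\item $(s,(n,n+1))\trans{\tau}(s,[n+1,n+1])$ if $n+1<T(s)$;
\item $(s,(n,n+1))\trans{\tau}\widehat{s^+}$ if $n+1=T(s)$;
\item $(s,[N,N])\trans{\tau}(s,(N,\infty))\trans{\tau}(s,(N,\infty))$ if
  $T(s)=\infty$;
\item $(s,J)\trans{i/o}\widehat{s'}$ if $J\subseteq g$ for some
  $(s,i,g,o,s')\in\lambda$.
\end{itemize}
\end{definition}

The tick from $[N,N]$ to $(N,\infty)$ is drawn in the example of~\cite{BEVY14}
and listed in~\cite[Definition~3]{BEVY22}. No state has two outgoing ticks.

An integer delay $n$ is represented in~\cite{BEVY14} by $2n$ ticks, and a delay
in $(n,n+1)$ by $2n+1$ ticks. In both cases the number of ticks is
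\[
  k(d)=\floor d+\ceil d .
\]
This is the position, counted from $0$, of the interval containing $d$ in the
infinite list $[0,0]$, $(0,1)$, $[1,1],\dots$ Floor and ceiling commute with
adding an integer, so
\begin{equation}\label{eq:add}
  k(n+d)=k(n)+k(d)\qquad\text{for every integer }n\ge0 .
\end{equation}
Figure~\ref{fig:ticks} illustrates how the next lemma uses this identity.

\begin{figure}[tbp]
\centering
\begin{tikzpicture}[font=\footnotesize,
  st/.style={draw,rounded corners,inner sep=4pt}]
  \node[st,very thick] (a) at (0,0)    {$p,[0,0]$};
  \node[st]            (b) at (2.3,0)  {$p,(0,1)$};
  \node[st]            (c) at (4.6,0)  {$p,[1,1]$};
  \node[st]            (d) at (6.9,0)  {$p,(1,2)$};
  \node[st,very thick] (e) at (9.2,0)  {$q,[0,0]$};
  \node[st]            (f) at (11.5,0) {$q,(0,1)$};
  \foreach \u/\v in {a/b,b/c,c/d,d/e,e/f}
    \draw[->] (\u) -- node[above] {$\tau$} (\v);
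  \draw[->,rounded corners] (f) -- (11.5,-0.9)
    -- node[above] {$\tau$} (0,-0.9) -- (a);
\end{tikzpicture}
\caption{Ticks of $A_M$ when $\Delta(p)=(q,2)$ and $\Delta(q)=(p,1)$, with entry
states in bold. The delay $5.3=2+1+2+0.3$ leads from $(p,0)$ to $(q,0.3)$. Its
$11=4+2+4+1$ ticks lead from $\widehat p$ to $(q,(0,1))$.}
\label{fig:ticks}
\end{figure}

\begin{lemma}\label{lem:wait}
If $(s,0)\trans{d}(q,x)$ in $M$, then $k(d)$ ticks lead from $\widehat s$ to
$(q,[x])$ in $A_M$.
\end{lemma}

\begin{proof}
By Definition~\ref{def:abs}, the ticks from an entry state $\widehat p$ run
through the intervals from left to right. They move to $\widehat{p^+}$ on
reaching $T(p)$, or remain in $(N,\infty)$ if $T(p)=\infty$. Thus $k(y)$ ticks
lead from $\widehat p$ to $(p,[y])$ when $y<T(p)$, and to $\widehat{p^+}$ when
$y=T(p)<\infty$. Applying~\eqref{eq:add} to~\eqref{eq:cut}, where $q_r=q$, gives
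\[
  k(d)=k(T(q_0))+\dots+k(T(q_{r-1}))+k(x).
\]
These blocks of ticks lead from $\widehat{s}$ to
$\widehat{q_1},\dots,\widehat{q_r}$ in turn, and the last block leads to
$(q,[x])$.
\end{proof}

\begin{theorem}[cf.\ {\cite[Theorem~3]{BEVY14}}]\label{th:main}
Let $M$ and $M'$ be TFSMs with timeouts and timed guards, as in
Definition~\ref{def:tfsm}. Then $L(M)\subseteq L(M')$ if and only if
$L(A_M)\subseteq L(A_{M'})$. In particular, the TFSMs are equivalent exactly
when their abstractions are.
\end{theorem}

\begin{proof}
By~\eqref{eq:guard}, $(q,x)\trans{a}(s',0)$ if and only if
$(q,[x])\trans{a}\widehat{s'}$. Since ticks are deterministic,
Lemma~\ref{lem:wait} gives
\begin{equation}\label{eq:step}
  s\step{d,a}s'\quad\text{if and only if}\quad
  \widehat s\trans{\tau^{k(d)}a}\widehat{s'} .
\end{equation}
Let $c$ replace each letter $(d,a)$ of a timed trace by $\tau^{k(d)}a$; this map
does not depend on the machine. Every transition of $A_M$ other than a tick ends
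in an entry state. We may therefore concatenate instances of~\eqref{eq:step}, in
either direction, and obtain
\begin{equation}\label{eq:trace}
  w\in L(M)\iff c(w)\in L(A_M).
\end{equation}
The same holds for $M'$, so $L(A_M)\subseteq L(A_{M'})$ implies
$L(M)\subseteq L(M')$.

Conversely, suppose that $L(M)\subseteq L(M')$, and let $u\in L(A_M)$. The
function $k$ takes every non-negative integer value, since $k(n/2)=n$. Hence
$u=c(w)\,\tau^{k(d)}$ for some timed trace $w$ and some delay $d$. The prefix
$c(w)$ belongs to $L(A_M)$. By~\eqref{eq:trace}, $w\in L(M)\subseteq L(M')$, and
so $c(w)\in L(A_{M'})$. A path of $A_{M'}$ that witnesses this ends in an entry
state, and by Lemma~\ref{lem:wait} it can be continued with $k(d)$ ticks. Thus
$u\in L(A_{M'})$.
\end{proof}

\subsection{TFSM with timeouts}

A \emph{TFSM with timeouts} is a TFSM in which every guard is $[0,\infty)$. We
omit the guards and write its transitions as $(s,i,o,s')$.

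\paragraph{Equivalence checking of TFSM with timeouts.}
Theorem~\ref{th:main} applies to these machines, but \cite{BEVY14} also gives
them a smaller abstraction, with one tick per time unit.

\begin{definition}[\cite{BEVY14}]
Let $N$ be the largest finite timeout of $M$, or $1$ if there is none. The
abstract FSM $U_M$ has states $S\times\{0,\dots,N-1\}$, entry states
$\widehat s=(s,0)$, initial state $\widehat{s_0}$, and the following
transitions:
\begin{itemize}
\item $(s,n)\trans{\tau}(s,n+1)$ if $n+1<T(s)<\infty$;
\item $(s,n)\trans{\tau}\widehat{s^+}$ if $n+1=T(s)$;
\item $\widehat s\trans{\tau}\widehat s$ if $T(s)=\infty$;
\item $(s,n)\trans{i/o}\widehat{s'}$ if $(s,i,o,s')\in\lambda$.
\end{itemize}
\end{definition}

\begin{theorem}[cf.\ {\cite[Theorem~2]{BEVY14}}]\label{th:timeouts}
Let $M$ and $M'$ be TFSMs with timeouts. Then $L(M)\subseteq L(M')$ if and only
if $L(U_M)\subseteq L(U_{M'})$. In particular, the TFSMs are equivalent exactly
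when their abstractions are.
\end{theorem}

\begin{proof}
This time take $k(d)=\floor d$, which also satisfies~\eqref{eq:add} and takes
every non-negative integer value. Ticks are again deterministic. From
$\widehat p$, a block of $k(y)$ ticks leads to a state with first component $p$
when $y<T(p)$, and to $\widehat{p^+}$ when $y=T(p)<\infty$. So if
$(s,0)\trans{d}(q,x)$, then by~\eqref{eq:cut} and~\eqref{eq:add}, $k(d)$ ticks
lead from $\widehat s$ to a state $(q,n)$. Both $(q,x)\trans{i/o}(s',0)$ in $M$
and $(q,n)\trans{i/o}\widehat{s'}$ in $U_M$ mean that $(q,i,o,s')\in\lambda$.
Hence~\eqref{eq:step} holds for $U_M$. Moreover, $k(d)$ ticks can be read from
every entry state, and all transitions other than ticks end in entry states.
These are the only facts used after~\eqref{eq:step} in the proof of
Theorem~\ref{th:main}, so that proof applies.
\end{proof}

\section{Comparison of the proofs}

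The proofs in~\cite{BEVY14} use three notions of bisimulation and seven lemmas,
and refer to a technical report for details of the combined model. The fairest
comparison for Theorem~\ref{th:main} is therefore with~\cite[Section~2]{BEVY22}.
After a lemma that corresponds to~\eqref{eq:guard}, that proof has four stages.
\begin{enumerate}
\item It defines a bisimulation by four conditions. Two of them concern delays
  shorter than $1$ that start or end at an integer clock value.
\item It extends those two conditions to arbitrary positive delays by induction
  on the number of ticks, with separate cases for integer and non-integer delays.
\item It passes to timed words by a second induction, whose base case treats
  each direction separately for zero and for positive delays.
\item It exhibits a bisimulation between $M$ and $A_M$, for which the four
  conditions are to be checked.
\end{enumerate}

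The side conditions in the first stage are needed because the tick count is not
additive in general: $k(\frac14)+k(\frac14)=2$, whereas $k(\frac12)=1$. A
bisimulation has to handle waits that start at a fractional clock value, and so
meets this failure. In a behavior, however, every wait starts at clock value
$0$, and the cut~\eqref{eq:cut} has at most one non-integer piece. For such a
cut the count is additive.

As a result, Lemma~\ref{lem:wait} replaces the first, second and fourth stages.
It needs only one direction, because waiting is always possible and ticks are
deterministic, even when the machine is not. The third stage becomes the
concatenation that leads from~\eqref{eq:step} to~\eqref{eq:trace}. Our proof
also treats abstract words that end in a tick. These encode no timed trace, and
the earlier proofs leave them implicit.

The bisimulation lemmas of~\cite{BEVY22} have a further use there, in
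translating untimed FSMs back into TFSMs. We do not address that translation, or
the separate results of~\cite{BEVY14} on expressive power.

\section{Conclusions}

We have reproved that, for one-clock TFSMs with integer guards, positive integer
timeouts, or both, equivalence over words with non-decreasing timestamps
coincides with equivalence of the abstract FSMs of~\cite{BEVY14}. Timeouts are
handled by the single identity $k(n+d)=k(n)+k(d)$ for integer $n$, with
$k(d)=\floor d+\ceil d$ in the presence of guards and $k(d)=\floor d$ without
them. The same argument covers inclusion of behaviors for partial and
non-deterministic machines. Since the abstractions are finite, both problems can
be decided by the usual algorithms for finite automata.

\end{document}
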